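# FREE MATERIAL DESIGN FOR A MOVING LOAD. THE OPTIMAL COMPLIANCE UP TO A DOUBLY LOGARITHMIC FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study worst-case free material design of a clamped Lipschitz body, with a bound only on the total trace of the elasticity tensor. A unit force of arbitrary direction may act at any point of a set $K$ that keeps a fixed distance from the supports and obstacles. For every such set of $L$ points we determine the optimal compliance within a factor $O(\log\log L)$, by an explicit recursion over dyadic cubes. The recursions for the plane and for space are different. For the plane formula the factor $\log\log L$ cannot be improved. In space it becomes a constant if $K$ lies on a fixed smooth surface. For infinite $K$ we show that dimension two is critical for carrying the moving load with finite material. The main tool is a family of bending modes, built by optimal transport, which shows that a spatial structure can reuse very little material between length scales.

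## 1. Introduction

A structure usually has to be designed before one knows where it will be loaded. One then wants to know how much material this uncertainty costs, and where the material should go. Free material design [4] is a natural setting for the question. It admits every positive semidefinite elasticity tensor at every point and charges only for the trace.

Ben-Tal, Kočvara, Nemirovski and Zowe [3] formulated the worst-case problem for finitely many loads and obstacles. They proved existence and reduced the discretized problem to a semidefinite program. Measure-valued designs, which include bars and membranes, were studied in [6, 5]; see [13] for recent multi-load computations. To our knowledge, the dependence of the optimal value on the number and position of the loads has not been determined.

We treat the basic case of a concentrated force of unknown direction, applied at an unknown point of a set $K$. No regularity of $K$ is assumed. To each dyadic cube $Q$ meeting $K$, of side $\ell(Q)$, attach a number $s(Q)$, computed from the numbers of its children $Q'$ by

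$$s(Q)=\Big(\ell(Q)^2+\sum s(Q')^2\Big)^{1/2}\ \text{ in the plane},\qquad s(Q)=\ell(Q)+\Big(\sum s(Q')^2\Big)^{1/2}\ \text{ in space}.$$

For $L$ points, the product of resource and optimal compliance equals $s^2$ at the top cube, within a factor $O(\log\log L)$.

The difference between the formulas has a mechanical meaning. In the plane, one sheet of material spreads a force over many length scales at once. One might expect a folded or fractal sheet to do the same in space. Our main theorem rules this out: no structure improves by more than $O(\log\log L)$ on a design that provides separate material for each scale.

Several ingredients come from other fields. A moving sink was studied numerically for conducting networks in [8]. The critical role of dimension two, and the use of dyadic test functions, are familiar from random matching [1]. The weights in Lemma 3.1 form a majorizing measure of the kind used for processes with square-integrable increments [12, 10]. Lipschitz functions adapted to small sets are central in [2]. We obtain ours from Brenier's map [7, 9], used as in the transport proof of the isoperimetric inequality and in [11]. The new step is to compose these maps across scales and insert them into the Kirchhoff–Love bending ansatz.

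## 2. Problem formulation and two elementary bounds

Let $d\in\{2,3\}$, and let $\Omega$ be a Lipschitz domain with boundary $\Gamma$ and $\overline\Omega\subset(0,1)^d$. Displacements are smooth maps $u:\mathbb R^d\to\mathbb R^d$, with strain $e(u)=\frac12(\nabla u+\nabla u^T)$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

A *design* is a measure $E$ on $\overline\Omega$ whose values are positive semidefinite operators on symmetric matrices, with $\operatorname{tr}E(\overline\Omega)\le\alpha$. We omit the pointwise trace bounds of [3], since a bounded material cannot carry a concentrated force. We assume the following.

* **A.** The body is clamped on a nonempty relatively open set $\Gamma_0\subset\Gamma$. All supports and contact conditions are located on a closed set $\Gamma_1$ with $\Gamma_0\subset\Gamma_1\subset\Gamma$.
* **B.** The set $U$ of admissible displacements contains every field vanishing on $\Gamma_1$, and all its members vanish on $\Gamma_0$. It may depend on the load. This covers load-dependent obstacles with nonnegative gaps.
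* **C.** $K$ is a nonempty compact subset of a fixed compact set $\Omega_0\subset\overline\Omega\setminus\Gamma_1$.

The compliance under a force $a$ at $x$ is

$$c(E;x,a)=\sup_{u\in U}\Big\{2a\cdot u(x)-\int\langle dE\,e(u),e(u)\rangle\Big\}.$$

We study

$$\phi(E)=\sup_{x\in K,\ |a|=1}c(E;x,a),\qquad \Phi(K)=\alpha\inf_E\phi(E).\tag{2.1}$$

If $U$ does not depend on the load, then $\phi(E)$ also bounds the compliance under every distributed load on $K$ of total variation at most one.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letter $C$ refer to constants depending only on $\Omega,\Gamma_0,\Gamma_1,\Omega_0$, unless further data are fixed.

**LEMMA 2.1.** *Let $\rho\ge1$ be integrable on $\Omega$, and let $E$ be the multiple of $\rho\,\mathrm{Id}\,dy$ with total trace $\alpha$. Then*

$$\alpha\phi(E)\lesssim\int_\Omega\rho\,dy\ \cdot\ \sup_{x\in K}\Big(1+\int_\Omega\frac{dy}{|x-y|^{2d-2}\rho(y)}\Big).$$

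*Proof.* Every $x\in\overline\Omega$ is the vertex of a cone in $\Omega$ of fixed aperture and height $t_0$. For a unit direction $\theta$ of this cone and $t<t_0$,

$$\theta\cdot u(x)=\theta\cdot u(x+t\theta)-\int_0^t\theta^Te(u)(x+\tau\theta)\,\theta\,d\tau .$$

Take absolute values and integrate over $\theta$ and $t\in(t_0/2,t_0)$. Korn's inequality for fields vanishing on $\Gamma_0$ gives

$$|u(x)|\lesssim\|e(u)\|_{L^2(\Omega)}+\int_\Omega|e(u)(y)|\,|x-y|^{1-d}dy .$$

By the Cauchy–Schwarz inequality, $|u(x)|^2$ is at most a constant times $\int\rho|e(u)|^2$ times the bracket in the statement. Insert this into the definition of $c$. □

**LEMMA 2.2.** *Let $E$ be a design and $m=\alpha^{-1}\operatorname{tr}E$. Let finitely many smooth functions $\varphi_i$ vanish on $\Gamma_1$ and equal $1$ at $x\in K$. If the sets $\{\nabla\varphi_i\ne0\}$ are disjoint, then*

$$\alpha\phi(E)\ge\sum_i\Big(\int|\nabla\varphi_i|^2dm\Big)^{-1}.$$

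*Proof.* Test with $u=\sum t_i\varphi_i\,a$. Its energy is at most $\alpha\sum t_i^2\int|\nabla\varphi_i|^2dm$. Now maximize over the $t_i$. □

Fix a smooth function $\eta$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Fix also $k_0$ with $4\cdot2^{-k_0}<\operatorname{dist}(\Omega_0,\Gamma_1)$. The functions $\eta(2^k|y-x|)$ give

$$\sum_{k\ge k_0}\frac{4^{-k}}{m(B(x,2^{-k}))}\lesssim\alpha\phi(E)\qquad(x\in K).\tag{2.2}$$

In particular, $\Phi(K)\gtrsim1$.

## 3. Dyadic discretization and main results

**3.1. The two recursions.** Let $\mathcal D_k$ be the family of half-open dyadic cubes of side $2^{-k}$ that meet $K$. We call $k$ their *level*. The cube concentric with $Q$ and $j$ times as wide is denoted by $jQ$. Put

$$a_k=4^{-k}\,\#\mathcal D_k,\qquad \Lambda_n=\sum_{k=0}^na_k .$$

Thus $\Lambda_n$ is the squared outcome of the plane recursion, started at level $n$.

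For the spatial recursion, set $s(Q)=\ell(Q)$ on $\mathcal D_n$. For $Q\in\mathcal D_k$ with $k<n$, set

$$s(Q)=\ell(Q)+\Big(\sum_{Q'\in\mathcal D_{k+1},\,Q'\subset Q}s(Q')^2\Big)^{1/2},\qquad\text{and put }S_n=s([0,1)^d)^2.\tag{3.1}$$

Both sequences increase. Their limits are denoted by $\Lambda(K)$ and $S(K)$.

**LEMMA 3.1.** *Fix $n$, and let $Q$ range over $\mathcal D_0\cup\dots\cup\mathcal D_n$. Every probability measure $\mu$ on $K$ satisfies*

$$\sum_Q\ell(Q)\sqrt{\mu(Q)}\le\sqrt{S_n}.\tag{3.2}$$

*There is a finitely supported probability measure $\lambda$ on $K$ such that*

$$\sum_Q\ell(Q)\sqrt{\lambda(Q)}=\sqrt{S_n},\qquad\sum_{Q\ni x}\frac{\ell(Q)}{\sqrt{\lambda(Q)}}=\sqrt{S_n}\quad(x\in K).\tag{3.3}$$

*Proof.* By induction and the Cauchy–Schwarz inequality, the cubes contained in a given $Q$ contribute at most $s(Q)\sqrt{\mu(Q)}$ to (3.2).

To define $\lambda$, divide the mass of each cube among its children $Q'$ in proportion to $s(Q')^2$. Place the mass of each cube of $\mathcal D_n$ at one of its points in $K$. Then

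$$\frac{s(Q')}{\sqrt{\lambda(Q')}}=\frac{s(Q)-\ell(Q)}{\sqrt{\lambda(Q)}} .$$

Telescoping gives the second identity in (3.3). Integrating it against $\lambda$ gives the first. □

From (3.1) and (3.3) we obtain

$$\Lambda_n\le S_n\le\Big(\sum_{k\le n}\sqrt{a_k}\Big)^2.\tag{3.4}$$

Suppose that $K$ has $L$ points and $4^n\ge L$. Then the levels beyond $n$ add at most $\sum_{k>n}2^{-k}\sqrt L\le1$ to a sum of the form (3.2). Hence

$$S(K)\le4S_n,\qquad\text{and similarly}\quad\Lambda(K)\le2\Lambda_n.\tag{3.5}$$

**3.2. The main results.** Assumptions **A**, **B**, **C** are in force. The proofs are given in Section 6.

**THEOREM 3.2 (space).** *Let $d=3$.*

(i) *For every $K$,*

$$\sup_{n\ge2}\frac{S_n}{\log n}\lesssim\Phi(K)\lesssim S(K).$$

*In particular, if $K$ has $L\ge16$ points, then*

$$\frac{S(K)}{\log\log L}\lesssim\Phi(K)\lesssim S(K).$$

(ii) *Let $h$ be a smooth function on $\mathbb R^3$ with $\nabla h\ne0$ on $\Omega_0\cap\{h=0\}$. If $K\subset\{h=0\}$, then $\Phi(K)\asymp S(K)$, with constants depending also on $h$.*

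**THEOREM 3.3 (plane).** *Let $d=2$.*

(i) *For every $K$,*

$$\Lambda(K)\lesssim\Phi(K)\lesssim\Big(1+\sum_{j\ge0}\sqrt{2^ja_{2^j}}\Big)^2.\tag{3.6}$$

*In particular, if $K$ has $L\ge16$ points, then*

$$\Lambda(K)\lesssim\Phi(K)\lesssim\Lambda(K)\log\log L.$$

(ii) *If $\Omega_0$ has an interior point, there are $L$-point sets, with $L$ arbitrarily large, for which $\Phi(K)\gtrsim\Lambda(K)\log\log L$.*

## 4. Computational issues

For $L$ points, (3.5) shows that $O(\log L)$ levels suffice, and each has at most $L$ cubes. So $S(K)$ and $\Lambda(K)$ are found within a factor $4$ in $O(L\log L)$ arithmetic operations and square roots. No finite element model is needed.

The upper bounds are attained by isotropic designs of the form in Lemma 2.1. In space the density is

$$\rho=\sum_{k\ge0}\ \sum_{Q\in\mathcal D_k}\ell(Q)^{-2}\sqrt{\lambda(Q)}\ \mathbf 1_{3Q},\tag{4.1}$$

where the numbers $\lambda(Q)$ are limits of the weights of Lemma 3.1 along a subsequence $n\to\infty$. In the plane it is

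$$\rho=1+\sum_{j\ge0}\big(2^j/a_{2^j}\big)^{1/2}\,\mathbf 1_{V_j},\qquad V_j=\bigcup_{Q\in\mathcal D_{2^j}}3Q.\tag{4.2}$$

The lower bounds hold for all designs, including anisotropic and singular ones.

We do not determine the constants, nor whether $\log\log L$ is the smallest possible factor in Theorem 3.2(i). The spatial lower bound also uses the freedom in the direction of the force, so forces with prescribed directions are not covered.

## 5. Examples

**Example 1 (the worst placement of $L$ loads).** The supremum of $\Phi(K)$ over sets $K\subset\Omega_0$ of at most $L$ points has the following order as $L\to\infty$.

| | loads on the boundary | loads anywhere in $\Omega_0$ |
|---|---|---|
| plane | $1$ | $\log L$ |
| space | $\log^2L$ | $L^{1/3}$ |

For the first column we assume that $\Omega_0$ contains an open piece of $\Gamma$, smooth if $d=3$. For the second we assume that it contains a ball.

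The upper bounds follow from (3.4) and the two theorems. Indeed, $\#\mathcal D_k\lesssim\min(2^{(d-1)k},L)$ on the boundary, and $\#\mathcal D_k\le\min(2^{dk},L)$ in general.

For the lower bounds take regular grids.

* For a grid in a disc, $a_k\gtrsim1$ whenever $4^k\le L$. Hence $\Lambda(K)\gtrsim\log L$.
* For a grid on a surface, the uniform measure satisfies $\mu(Q)\lesssim\ell(Q)^2$ on the same levels. Each of them contributes $\gtrsim1$ to (3.2), and Theorem 3.2(ii) applies.
* For a grid in a ball of $\mathbb R^3$, there are $\asymp L$ disjoint balls of radius $\asymp L^{-1/3}$ around the grid points. One of them has $m$-measure $\lesssim1/L$, and (2.2) applies.

**Example 2 (a continuously moving load).** If $K$ has upper box dimension less than two, then $a_k$ decays geometrically and $\Phi(K)<\infty$. If that dimension exceeds two, then $a_n/\log n$ is unbounded and $\Phi(K)=\infty$.

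In the critical case, suppose that a probability measure $\mu$ on $K$ satisfies

$$\mu(B(x,r))\asymp r^2\log^b(1/r)\qquad(x\in K,\ 0<r<\tfrac12).$$

Then, whatever the geometry of $K$,

$$\Phi(K)<\infty\iff b>1\ \text{ in the plane},\qquad\Phi(K)<\infty\iff b>2\ \text{ in space}.$$

Indeed, $a_k\asymp k^{-b}$. This settles the plane by (3.6), and the case $b>2$ in space by (3.4). For $b\le2$, inequality (3.2) gives $\sqrt{S_n}\gtrsim\sum_{k=1}^nk^{-b/2}\gtrsim\log n$, so $S_n/\log n\to\infty$.

In particular, one plane structure of finite resource carries a unit force anywhere on a boundary arc in $\Omega_0$ with bounded compliance. No spatial structure does so for a piece of Lipschitz surface, where $b=0$.

## 6. Proofs of Theorems 3.2 and 3.3

**6.1. The upper bounds.** For $x\in K$, let $Q_k$ be the cube of level $k$ containing $x$. Let $R_k$ be the shell $\{y:2^{-k-1}<|y-x|_\infty\le2^{-k}\}$. Up to a null set, $R_k\subset3Q_k$.

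Let $d=3$ and $S(K)<\infty$. By Fatou's lemma, the limiting weights satisfy (3.3), summed over all levels, with "$\le\sqrt{S(K)}$" in place of the equalities. The density (4.1) therefore has $\int\rho\lesssim\sqrt{S(K)}$, and its first term makes $\rho\ge1$. Moreover,

$$\int_\Omega\frac{dy}{|x-y|^4\rho(y)}\lesssim\sum_k\frac{\ell(Q_k)}{\sqrt{\lambda(Q_k)}}\le\sqrt{S(K)}.$$

Lemma 2.1 gives $\Phi(K)\lesssim S(K)$.

Let $d=2$. The $j$th term of (4.2) has integral at most $9\sqrt{2^ja_{2^j}}$. The shells $R_k$ with $2^j\le k<2^{j+1}$ lie in $V_j$, so together they contribute $\lesssim\sqrt{2^ja_{2^j}}$ to $\int|x-y|^{-2}\rho^{-1}dy$. This proves the upper bound in (3.6).

The sequence $a_k$ is nonincreasing in the plane, so $\sum_j2^ja_{2^j}\le2\Lambda(K)$. For $L$ points we have $a_k\le L4^{-k}$, so the terms of (3.6) with $2^j\ge\log_2L$ have a bounded sum. There are $O(\log\log L)$ other terms. The Cauchy–Schwarz inequality gives $\Phi(K)\lesssim\Lambda(K)\log\log L$.

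**6.2. From the lower bound in space to a family of bending modes.** Let $d=3$ and $n\ge2$. Take $\lambda$ from Lemma 3.1 and put

$$s=\sqrt{S_n},\qquad t(Q)=\frac{\ell(Q)}{\sqrt{\lambda(Q)}}.$$

By (3.3), $t(Q)\le s$ for all cubes of $\mathcal D_0\cup\dots\cup\mathcal D_n$. Call $\lambda(Q)t(Q)=\ell(Q)\sqrt{\lambda(Q)}$ the *value* of $Q$. The values add up to $s$. Since $\Phi(K)\gtrsim1$, we may assume that $s$ exceeds a large constant.

**LEMMA 6.1.** *There is a family $\mathcal G$ of these cubes, of levels at least $k_0$ and of total value $T\gtrsim s$, such that:*

(a) *$\lambda(5Q)\lesssim n^2\ell(Q)^2/s^2$ for $Q\in\mathcal G$;*

(b) *the cubes $7Q$, for $Q\in\mathcal G$ of any one level, are disjoint;*

(c) *if $Q'\subset Q$ are members of $\mathcal G$ of levels $k'\ge k$, then $\lambda(Q')\le2^{-(k'-k)}\lambda(Q)$.*

*Proof.* We discard three groups of cubes, each of value at most $s/8$.

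* The cubes of levels below $k_0$. Their total value is bounded by a constant.
* The cubes with $t(Q)<s/(8(n+1))$. Each level has total $\lambda$-mass one.
* The cubes with $\lambda(5Q)>10^6\lambda(Q)$. Their value is at most $10^{-3}\sum\ell(Q)\sqrt{\lambda(5Q)}\le125\cdot10^{-3}s$.

The other cubes satisfy (a). On each level, sort them by position modulo $7$ and retain the most valuable of the $343$ classes. This gives a family $\mathcal G'$ of value $\gtrsim s$ satisfying (a) and (b).

For a cube of level $k$ put $t^*(Q)=2^{k/2}t(Q)$. Let $\mathcal G$ consist of those $Q\in\mathcal G'$ whose $t^*$ is at least that of every ancestor in $\mathcal G'$. This gives (c).

Each $Q'\in\mathcal G'$, say of level $k'$, lies in some $Q\in\mathcal G$ of level $k$ with $t(Q')\le2^{-(k'-k)/2}t(Q)$. To see this, maximize $t^*$ over the members of $\mathcal G'$ containing $Q'$. Summing a geometric series, we get

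$$\sum_{x\in Q'\in\mathcal G'}t(Q')\le4\sum_{x\in Q\in\mathcal G}t(Q)$$

for every $x$. Integration against $\lambda$ shows that $T\gtrsim s$. □

For $Q\in\mathcal G$ choose a smooth function $\varphi_Q$, equal to $1$ near $\overline Q$ and supported inside $3Q$, with $|\nabla^j\varphi_Q|\lesssim\ell(Q)^{-j}$ for $j\le2$. Given a unit vector $\nu_Q$ and a smooth function $w_Q$, define the *bending mode*

$$u_Q=\ell(Q)\,(\varphi_Q\nu_Q-w_Q\nabla\varphi_Q).$$

It equals $\ell(Q)\nu_Q$ on $Q$ and vanishes on $\Gamma_1$. With $\odot$ denoting the symmetrized tensor product,

$$e(u_Q)=\ell(Q)\big[(\nu_Q-\nabla w_Q)\odot\nabla\varphi_Q-w_Q\nabla^2\varphi_Q\big].$$

Therefore

$$|e(u_Q)|\lesssim\Big(|\nu_Q-\nabla w_Q|+\frac{|w_Q|}{\ell(Q)}\Big)\mathbf 1_{3Q}.\tag{6.1}$$

**LEMMA 6.2.** *If $\sum_{Q\in\mathcal G}|e(u_Q)|^2\le\beta$ everywhere, then $\Phi(K)\gtrsim S_n/\beta$.*

*Proof.* Let $\tau>0$. For the $i$th coordinate force at $x\in\operatorname{supp}\lambda$, use the test field

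$$v^{x,i}=\tau\sum_{x\in Q\in\mathcal G}\lambda(Q)^{-1/2}(\nu_Q)_i\,u_Q .$$

The work terms add up to $\sum_i\int(v^{x,i}(x))_i\,d\lambda(x)=\tau T$. At any point $y$,

$$\sum_i\int|e(v^{x,i})(y)|^2d\lambda(x)\le\tau^2\sum_{Q,Q'\in\mathcal G}\frac{\lambda(Q\cap Q')}{\sqrt{\lambda(Q)\lambda(Q')}}\,|e(u_Q)(y)|\,|e(u_{Q'})(y)| .$$

By (b), at most one cube of each level contributes at $y$. By (c), the fraction is at most $2^{-|k-k'|/2}$, where $k,k'$ are the two levels. So the right side is at most $C\tau^2\beta$.

Every design therefore satisfies $3\phi(E)\ge2\tau T-C\tau^2\beta\alpha$. Maximize over $\tau$. □

*Proof of Theorem 3.2(ii).* Choose $x_Q\in K\cap Q$, and put $w_Q=h/|\nabla h(x_Q)|$ and $\nu_Q=\nabla w_Q(x_Q)$. On $3Q$ we have $|h|\le C\ell(Q)$, and (6.1) gives

$$|e(u_Q)|\lesssim\ell(Q)+|h|/\ell(Q).$$

At each point, the sum of the squares over the levels is bounded by two geometric series. So $\beta\lesssim1$. Apply Lemma 6.2 and let $n\to\infty$. □

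For an arbitrary $K$ there is neither a normal direction nor a function $h$. The next two subsections construct substitutes for both.

**6.3. Compressing a union of balls.** We use the following case of the theorems of Brenier [7] and McCann [9]. Let $O\subset\mathbb R^3$ be bounded and open, and let $B$ be the closed ball about the origin of the same volume. Then there is a convex function $f_0$ on $\mathbb R^3$ with $\nabla f_0\in B$ almost everywhere, whose Alexandrov Hessian has determinant $1$ almost everywhere in $O$.

The distributional Laplacian of a convex function dominates its pointwise Laplacian. By the arithmetic-geometric mean inequality, $\Delta f_0\ge3$ in $O$ in the sense of distributions.

**LEMMA 6.3.** *Given $M\ge1$ balls of radius $\delta$ in $\mathbb R^3$, there is a smooth map $z:\mathbb R^3\to\mathbb R^3$ such that*

$$\|\nabla z\|\le1,\qquad|z-\mathrm{id}|\lesssim\delta M^{1/3},\qquad\operatorname{Lip}(\nabla z)\lesssim M^{1/3}/\delta,$$

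*and $|\det\nabla z|\le\mathrm e^{-3}$ on the balls.*

*Proof.* Let $O$ be the union of the concentric open balls of radius $2\delta$. Mollify the corresponding $f_0$ at scale $\delta$. With $b=2\delta M^{1/3}$, the result $f$ satisfies

$$|\nabla f|\le b,\qquad0\preceq\nabla^2f\preceq(Cb/\delta)I,\qquad|\nabla^3f|\le Cb/\delta^2,$$

and $\Delta f\ge3$ on the given balls.

Fix an integer $q\ge Cb/\delta$ and put $g=\mathrm{id}-\nabla f/q$. Then $0\preceq\nabla g\preceq I$. On the balls,

$$\det\nabla g\le\exp(-\Delta f/q)\le\mathrm e^{-3/q}.$$

Since $g$ is $1$-Lipschitz, it maps the balls into $M$ new balls of radius $\delta$. Repeat the construction for the new balls, with the same $q$. Let $z$ be the composition of $q$ successive maps obtained in this way.

Determinants multiply and displacements add. The Lipschitz constants of the gradients also add, because every map is $1$-Lipschitz. This gives all the stated bounds. □

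**6.4. Proof of Theorem 3.2(i).** Let $D$ be the smallest power of two with $D\ge n^5$, and write $D^3=2^p$. Split $\mathcal G$ into $p\lesssim\log n$ classes according to the level modulo $p$. For each class we shall choose $\nu_Q$ and $w_Q$ so that

$$\sum_{Q\text{ in the class}}|e(u_Q)|^2\lesssim1\quad\text{everywhere}.\tag{6.2}$$

Lemma 6.2 then gives $\Phi(K)\gtrsim S_n/\log n$. The statement for $L$ points follows from (3.5).

Fix a residue class. List the side lengths of its levels in $[0,n]$ as $\ell_1>\dots>\ell_r$. Then $\ell_{i+1}=\ell_i/D^3$ and $r\le n+1$. Let $\mathcal G_i$ consist of the cubes of $\mathcal G$ of side $\ell_i$.

*Step 1: one compression for each scale.* Let $i<r$, $Q\in\mathcal G_i$ and $\delta=\ell_i/D$. Every dyadic cube $P$ of side $\delta$ that meets $K$ has level at most $n$. Hence $t(P)\le s$, that is, $\lambda(P)\ge\delta^2/s^2$. By (a), the number of such cubes in $5Q$ is

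$$M\lesssim n^2D^2.$$

This is a small fraction of all $125D^3$ subcubes, and it is here that dimension three is used.

Cover each such $P$ by a ball of radius $\delta$, and let $z_Q$ be the map of Lemma 6.3 for these balls. Since $D\ge n^5$,

$$|z_Q-\mathrm{id}|\lesssim\ell_i(n^2/D)^{1/3}\le\ell_i/n,\qquad\operatorname{Lip}(\nabla z_Q)\lesssim D^2/\ell_i .$$

Take standard cutoff functions $0\le\chi_Q\le1$, equal to $1$ on $5Q$ and supported inside $7Q$. Put

$$z_i=\mathrm{id}+\sum_{Q\in\mathcal G_i}\chi_Q\,(z_Q-\mathrm{id})\quad(i<r),\qquad z_r=\mathrm{id}.$$

The supports are disjoint by (b). On $7Q$,

$$\nabla z_i=(1-\chi_Q)I+\chi_Q\nabla z_Q+(z_Q-\mathrm{id})\otimes\nabla\chi_Q .$$

Consequently

$$\|\nabla z_i\|\le\kappa:=1+C/n,\qquad|z_i-\mathrm{id}|\lesssim\ell_i/n,\qquad\operatorname{Lip}(\nabla z_i)\lesssim D^2/\ell_i.\tag{6.3}$$

*Step 2: composition.* Put $Z_{r+1}=\mathrm{id}$ and $Z_i=z_i\circ Z_{i+1}$. Then $|Z_i-\mathrm{id}|\lesssim\ell_i/n$. Define

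$$A_i(y)=\kappa^{-1}\nabla z_i(Z_{i+1}(y)),\qquad J_i=A_iA_{i+1}\cdots A_r=\kappa^{-(r-i+1)}\nabla Z_i .$$

Since $\|A_i\|\le1$, at every point

$$0\le|J_1|^2\le|J_2|^2\le\dots\le|J_r|^2\le3.\tag{6.4}$$

For $Q\in\mathcal G_i$ we take

$$w_Q(y)=\nu_Q\cdot(y-Z_i(y)),$$

with $\nu_Q$ still to be chosen. Then $\nu_Q-\nabla w_Q=\nabla Z_i^T\nu_Q$. As $\kappa^r\lesssim1$, estimate (6.1) becomes

$$|e(u_Q)|^2\lesssim\big(|J_i^T\nu_Q|^2+n^{-2}\big)\mathbf 1_{3Q}.\tag{6.5}$$

*Step 3: the directions.* Let $Q\in\mathcal G_i$ have center $y_Q$. Let $j=j(Q)$ be the largest index below $i$ such that $3Q$ meets $3\widetilde Q$ for some $\widetilde Q\in\mathcal G_j$. If there is no such index, choose $\nu_Q$ arbitrarily.

Otherwise $Q\subset5\widetilde Q$. The ancestor of $Q$ of side $\ell_j/D$ is then one of the cubes $P$ used for $\widetilde Q$ in Step 1. Hence $|\det\nabla z_j(y_Q)|\le\mathrm e^{-3}$. The matrix

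$$G_Q=\kappa^{-(i-j)}\,\nabla z_j(y_Q)\cdots\nabla z_{i-1}(y_Q)$$

has norm at most $1$ and determinant at most $\mathrm e^{-3}$ in absolute value. So its least singular value is at most $1/\mathrm e$. Let $\nu_Q$ be a corresponding unit right singular vector. Then

$$I-G_Q^TG_Q\succeq\tfrac12\nu_Q\nu_Q^T .$$

Let $y\in3Q$ and $j\le k<i$. We have $|Z_{k+1}(y)-y_Q|\lesssim\ell_{k+1}$. By (6.3), $A_k(y)$ differs from $\kappa^{-1}\nabla z_k(y_Q)$ by $O(1/D)$. Thus $G=A_j(y)\cdots A_{i-1}(y)$ satisfies $\|G-G_Q\|\lesssim n/D$.

Since $J_j=GJ_i$, we obtain on $3Q$

$$|J_i|^2-|J_j|^2=\operatorname{tr}\big(J_i^T(I-G^TG)J_i\big)\ge\tfrac12|J_i^T\nu_Q|^2-Cn/D.\tag{6.6}$$

*Step 4: summation.* Fix $y$. Let $Q_1,\dots,Q_N$ be the cubes of the class whose triples contain $y$. By (b) their indices are distinct, say $i_1<\dots<i_N$, and $N\le n+1$.

For $k\ge2$, the cubes $3Q_k$ and $3Q_{k-1}$ meet at $y$. Hence $j(Q_k)$ exists and is at least $i_{k-1}$. By (6.4) and (6.6), at the point $y$,

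$$\sum_{k=1}^N|J_{i_k}^T\nu_{Q_k}|^2\le1+2\sum_{k=2}^N\big(|J_{i_k}|^2-|J_{i_{k-1}}|^2\big)+Cn^2/D\lesssim1 .$$

Together with (6.5), this proves (6.2). □

**6.5. The lower bound in Theorem 3.3(i).** Let $d=2$. Fix a design with $A=\alpha\phi(E)<\infty$, and put $m=\alpha^{-1}\operatorname{tr}E$. Recall that $A\gtrsim1$.

Fix $n$. For $y\in\mathbb R^2$ write $B_k(y)=B(y,2^{1-k})$. Let $\mathcal I(y)$ be the set of integers $k\in[k_0,n]$ with $\operatorname{dist}(y,K)\le2^{-k}$. It is empty or an interval starting at $k_0$, and

$$\Lambda_n\lesssim1+\int\#\mathcal I(y)\,dy .$$

Call $k\in\mathcal I(y)$ *regular for $y$* if $m(B_{k-2}(y))\le2^8m(B_k(y))$. By (2.2), $m(B_k(y))\gtrsim4^{-k}/A$ for $k\in\mathcal I(y)$. Telescoping gives

$$\prod_{k\in\mathcal I(y)}\frac{m(B_{k-2}(y))}{m(B_k(y))}\le\big(CA\,4^{\#\mathcal I(y)}\big)^2 .$$

All factors are at least one. So at most $\frac12\#\mathcal I(y)+CA$ indices are irregular. If $Y_k$ denotes the set of points for which $k$ is regular, it follows that

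$$\Lambda_n\lesssim A+\sum_{k=k_0}^n|Y_k|.$$

Let $x(z)$ be a Borel choice of a point of $K$ nearest to $z$. If $y\in Y_k$ and $z\in B_k(y)$, then $B(x(z),2^{-k})\subset B_{k-2}(y)$. By regularity and Fubini's theorem,

$$|Y_k|=\int_{Y_k}\int_{B_k(y)}\frac{dm(z)}{m(B_k(y))}\,dy\lesssim\int\frac{4^{-k}}{m(B(x(z),2^{-k}))}\,dm(z).$$

Sum over $k$ and use (2.2). This gives $\Lambda_n\lesssim A$ for every $n$. □

**6.6. Proof of Theorem 3.3(ii).** Put $r_j=2^{-16^j}$ and $F_0=[0,r_0]$. The set $F_j$ will consist of closed intervals of length $r_j$. To obtain $F_{j+1}$, cut the middle half of each of them into intervals of length $r_{j+1}$, and keep the first, the third, and so on.

The sets $W_j=F_j\times F_j$ are nested and have area $\asymp16^{-j}$. A fixed similarity places $W_0$ inside $\Omega_0$. It affects only constants, and we suppress it.

Let $K$ consist of the centers of the squares of $W_N$, and let $\mu$ be the uniform probability measure on $K$. Then $\log\log L\lesssim N$. For $j<N$ and $r_{j+1}\le r=2^{-k}\le r_j$,

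$$a_k\lesssim16^{-j},\qquad\mu(B(y,2r))\lesssim16^jr^2\quad(y\in\mathbb R^2).\tag{6.7}$$

Each $j$ accounts for at most $16^{j+1}$ levels, and the levels finer than $r_N$ contribute $O(Lr_N^2)=O(1)$. Hence $\Lambda(K)\lesssim N$. It remains to show that $\Phi(K)\gtrsim N^2$.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $[0,1]$ and $\psi(t+2)=\psi(t)+2$. Let $\Psi_j$ apply $t\mapsto r_{j+1}\psi(t/r_{j+1})$ to both coordinates. Then

$$|\nabla\Psi_j|\lesssim1,\qquad|\Psi_j-\mathrm{id}|\le3r_{j+1},\qquad\nabla\Psi_j=0\ \text{ on }W_{j+1}.$$

For $x\in K$, $j<N$ and dyadic $r\in[8r_{j+1},r_j/8]$, put

$$\varphi_{j,r}(y)=\eta\big(|\Psi_j(y)-x|/r\big).$$

This function equals $1$ at $x$ and is supported in $B(x,2r)\subset W_j$. Its gradient is $O(1/r)$. The gradient vanishes unless $y\in W_j\setminus W_{j+1}$ and $r/2<|\Psi_j(y)-x|<r$, and these sets are disjoint for different pairs $(j,r)$.

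Given a design, let $m_j$ be the restriction of $m=\alpha^{-1}\operatorname{tr}E$ to $W_j\setminus W_{j+1}$, and let $|m_j|$ be its total mass. Lemma 2.2 gives

$$\alpha\phi(E)\gtrsim\sum_{j,r}\frac{r^2}{m_j(B(x,2r))}\qquad(x\in K).$$

By (6.7), $\int m_j(B(x,2r))\,d\mu(x)\lesssim16^jr^2|m_j|$. There are at least $16^j$ admissible radii for each $j$. Averaging over $x$ with Jensen's inequality, and using $\sum_j|m_j|\le1$, we obtain

$$\alpha\phi(E)\gtrsim\sum_{j<N}\frac1{|m_j|}\ge N^2 .\qquad\square$$
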